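# A Sharp Accuracy Threshold for the Diffusion Limit of Gaussian Thompson Sampling

Claude

*Autonomous unpublished manuscript*

We study $K$-armed Gaussian bandits with known variance and gaps of order $1/\sqrt n$, where $n$ is the horizon. Fan and Glynn showed that, after a warm start of length proportional to $n$, approximate versions of Thompson sampling share its diffusion limit. We determine how accurate the approximation must be when the warm start has only $w=o(n)$ plays per arm.

Consider samplers that draw independently across arms from laws within Kolmogorov distance $\varepsilon\to0$ of the flat-prior posterior. If $\varepsilon\log(1/\varepsilon)\log(n/w)\to\lambda$, the largest possible total variation distance between their limit and that of Thompson sampling is exactly $1-e^{-K\lambda}$. Ensemble sampling with $m\to\infty$ members, unit-variance Gaussian perturbations and $w=1$ has the Thompson sampling limit if and only if $m/(\log n\,\log\log n)\to\infty$. At the critical size, its limit is Thompson sampling on a random subset of the arms. Below that size, it gives all but $o(n)$ plays to one uniformly random arm.

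*Key words:* Multi-armed Bandits, Ensemble Sampling, Invariance Principle, Lower Bounds, Extreme Values

## 1. Introduction

The posterior draws required by Thompson sampling (TS) are often replaced by cheaper substitutes. The invariance principle of Fan and Glynn (2023) suggests that little is lost. When the gaps between arm means scale as $1/\sqrt n$, exact posteriors, approximate posteriors and the bootstrap lead to the same diffusion limit. The approximation enters their argument through a Kolmogorov distance that tends to zero (their equations (132) and (145)), and no rate is needed.

Their Theorems 6–8, however, start the algorithm only after a fixed fraction of the horizon has been divided among the arms. Such a warm start itself costs regret of order $\sqrt n$, the order of the quantity being approximated. We ask how far it can be shortened, and find an exact trade-off between its length and the accuracy of the sampler.

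### 1.1. Contributions

Throughout, the rewards are Gaussian with known variance, the prior is flat, and the number of arms and the rescaled gaps are fixed.

1. We show that the invariance principle fails when the warm start is too short for the sampler's accuracy, and we identify the limit that replaces it (Theorem 1). This is done for a clipped Gaussian sampler and for ensemble sampling. Arms are abandoned at independent exponential times on a logarithmic clock, and TS runs on the survivors.

2. We prove that clipping is the worst case among samplers of a given Kolmogorov accuracy that draw independently across arms (Theorem 2). The lower bound is therefore sharp, including its constant.

3. We obtain the critical ensemble size for every fixed perturbation scale (Corollary 1). At unit scale, an ensemble of $\lceil C\log n\rceil$ members matches the action probabilities of TS to within $o(1)$ in every round, with high probability. Its limiting regret is nevertheless that of choosing one arm at random (Remark 2).

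The proofs also determine the asymptotic exponent in the "laggard problem" for Brownian particles, and correct its predicted constant (Corollary 3). We make no claim about gaps larger than $1/\sqrt n$, or about the nonparametric bootstrap with fresh resamples.

### 1.2. Related Work

Diffusion limits for TS were developed independently by Fan and Glynn (2023) and Kuang and Wager (2024). Han (2026) treats fixed means without a long warm start. He passes to logarithmic time and proves that the resulting SDE has a unique invariant law, using Hörmander's condition and the support theorem. Our Proposition 1 is a process-level version of that result, and its proof follows his method. Han's limit theorem concerns a fixed perturbation law with unbounded support, so the abandonment studied here does not arise there.

It is known that approximate sampling can starve an arm. Kveton et al. (2019) prove linear regret for the naive bootstrap, and Phan et al. (2019) do so for posterior approximations with constant error. In our results the error vanishes, and the failure accumulates over $\log(n/w)$ scales.

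Ensemble sampling (Lu and Van Roy 2017) is a Gaussian relative of the online bootstrap (Eckles and Kaptein 2014). Regret bounds are given by Qin et al. (2022), Janz et al. (2024), Lee and Oh (2024) and Janz et al. (2026). For linear bandits, the last of these shows that an ensemble of order dimension times $\log n$ suffices when the perturbations are inflated by a growing factor. It also shows that an ensemble smaller than half the dimension fails. Its analysis represents the perturbations by Ornstein–Uhlenbeck processes, as ours does. Hwang and Oh (2026) obtain smaller ensembles by redrawing them. These works bound regret, and do not identify a limit law or a sharp threshold in $n$.

For a constant boundary, our first-passage result (Proposition 2) is the Gaussian case of the theorem of Darling and Erdős (1956). For ensembles the boundary is random. We treat it by combining the method of Pickands (1969) with the limit theorem of Brown and Resnick (1977).

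### 1.3. Notation

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, $\Psi=1-\Phi$, and $[K]=\{1,\dots,K\}$. An OU process is a stationary centered Gaussian process with covariance $e^{-|u-v|/2}$. "Whp" means with probability tending to one. Constants $c,C>0$ may depend on $K$ and $\sigma$, and subscripts indicate further dependence. All limit statements also hold along subsequences of $n$.

## 2. Approximate Thompson Sampling in the Diffusion Regime

### 2.1. The Samplers

Fix $K\ge2$, $d\in\mathbb R^K$ and $\sigma>0$. The successive rewards $X_k(1),X_k(2),\dots$ of arm $k$ are iid $N(d_k/\sqrt n,1)$, independently across arms. The algorithm does not know $d$. It first plays each arm $w=w_n$ times, where $1\le w=o(n)$.

In each later round, let $N_k$ be the number of earlier plays of arm $k$ (its *count*), and let $\bar X_k$ be its sample mean. The algorithm plays the first arm that maximizes
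$$\theta_k=\bar X_k+\sigma\xi_k/\sqrt{N_k}.$$
In *exact TS*, the $\xi_k$ are fresh independent standard normals. The choice $\sigma=1$ gives the flat-prior posterior, and other values give an inflated or mis-specified variance.

Let $m=m_n\to\infty$, and define $b$ and $z$ by
$$\Psi(b)=1/m,\qquad z=\sigma b.$$
Thus $b^2\sim2\log m$. We consider three kinds of approximation.

- A *$1/m$-accurate sampler* is one for which, given the past, the $\xi_k$ are independent of each other and of the unobserved rewards, and each has a distribution function uniformly within $1/m$ of $\Phi$.
- The *clipped sampler* uses fresh standard normals clipped to $[-b,b]$. It is $1/m$-accurate.
- *Ensemble sampling* uses iid standard normals $\zeta_{k,i}(l)$, $i\le m$, which are drawn once and kept. In each round it picks a member $I\le m$ uniformly at random and sets $\xi_k=N_k^{-1/2}\sum_{l\le N_k}\zeta_{k,I}(l)$ for all $k$.

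### 2.2. The Limit Processes

Let $nR_k^n(t)$ be the number of plays of arm $k$ in the first $\lfloor nt\rfloor$ rounds. Let $\sqrt n\,Y_k^n(t)$ be the total (uncentered) reward from those plays. For a nonempty $S\subseteq[K]$ and $k\in S$, put
$$p_k^S(r,y)=\mathbb P\Big(k=\arg\max_{l\in S}\big(y_l/r_l+\sigma\xi_l/\sqrt{r_l}\big)\Big),$$
with iid standard normal $\xi_l$. TS on the arms in $S$ corresponds to the SDE
$$dR_k=p_k^S(R,Y)\,dt,\qquad dY_k=d_k\,dR_k+\sqrt{p_k^S(R,Y)}\,dB_k,\qquad k\in S, \tag{1}$$
with $R(0)=Y(0)=0$ and $R_k=Y_k=0$ for $k\notin S$.

The coefficients are singular at time zero. Call a continuous weak solution *balanced* if, for each $k\in S$, $R_k(t)>0$ for $t>0$ and the family $\{t/R_k(t):0<t\le1\}$ is tight.

**Proposition 1.** *For $d=0$ and each nonempty $S$, equation (1) has a balanced solution, and its law $\mathbf P_0^S$ is unique.*

Uniqueness is proved in Appendix B, and existence follows from the proof in Section 3. For general $d$, define $\mathbf P_d^S$ by its density
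$$\Lambda_d=\exp\sum_k\big(d_kY_k(1)-\tfrac12d_k^2R_k(1)\big) \tag{2}$$
with respect to $\mathbf P_0^S$. By Girsanov's theorem it solves (1). We write $\mathbf P_d=\mathbf P_d^{[K]}$.

### 2.3. Derivation of the Threshold

Take $d=0$. Write the partial sums of $X_k$ as $\beta_{k,0}(N)$, and those of $\zeta_{k,i}$ as $\beta_{k,i}(N)$, where the $\beta_{k,i}$ are independent Brownian motions. Then
$$U_{k,i}(u)=\beta_{k,i}(we^u)/\sqrt{we^u},\qquad u\ge0,$$
are independent OU processes. We call them the *environment*. Outside ensemble sampling, only $i=0$ is used.

Put $V_k(u)=\sigma\max_{1\le i\le m}U_{k,i}(u)$ for ensemble sampling, and $V_k\equiv z$ otherwise. For $N\ge w$, define
$$Z_k(N)=U_{k,0}(\log(N/w)),\qquad A_k(N)=Z_k(N)+V_k(\log(N/w)).$$
Then $\theta_k=(Z_k(N_k)+\sigma\xi_k)/\sqrt{N_k}$. For the clipped sampler and for ensemble sampling,
$$\theta_k\le A_k(N_k)/\sqrt{N_k}. \tag{3}$$

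Informally, once $A_k$ turns negative, every possible draw for arm $k$ lies below the common mean. The draws for a competing arm concentrate at that mean, so arm $k$ is never played again. To make this precise, set $\gamma=b^{-2}$ and
$$D_k^\pm=\min\{N\ge w: A_k(N)\le\pm\gamma\}.$$

The rate at which $A_k$ reaches zero involves the Brown–Resnick process
$$M(s)=\max_j\big(x_j+B_j(s)-s/2\big).$$
Here $\{x_j\}$ is a Poisson process of intensity $e^{-x}dx$, and the $B_j$ are independent Brownian motions. The process $M$ is stationary. Put $F(s)=\sigma^2M(s/\sigma^2)$ for ensemble sampling, and $F\equiv0$ otherwise. With a further independent Brownian motion $B$, define
$$H(L)=\mathbb E\max_{0\le s\le L}e^{B(s)-s/2-F(s)},\qquad \kappa=\lim_{L\to\infty}\frac{H(L)}L,\qquad h=\kappa z^2\Psi(z). \tag{4}$$

Appendix A shows that $\kappa$ exists and is finite. It equals $1/2$ when $F\equiv0$. For ensembles it is a constant $\kappa_\sigma>\Gamma(1+\sigma^2)/2$. Mills' ratio gives
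$$h\asymp m^{-\sigma^2}(\log m)^{(1+\sigma^2)/2},\qquad\text{and}\qquad h\sim 2\kappa\,\frac{\log m}{m}\ \text{ when }\sigma=1. \tag{5}$$
We will see that $h$ is the rate of abandonment per unit of logarithmic count. The decisive quantity is therefore $h\log(n/w)$.

## 3. Characterization of the Limit

Let $E_1,\dots,E_K$ be iid standard exponentials. For $\lambda\in[0,\infty]$, let
$$\mathcal S_\lambda=\{k:E_k>\lambda\}\cup\{\arg\max_kE_k\}.$$

**Theorem 1.** *Consider ensemble sampling or the clipped sampler, with $m\to\infty$, $1\le w=o(n)$ and $h\log(n/w)\to\lambda\in[0,\infty]$. For every $d$, the law of $(R^n,Y^n)$ converges weakly in the Skorohod space $D^{2K}[0,1]$ to*
$$\sum_S\mathbb P(\mathcal S_\lambda=S)\,\mathbf P_d^S .$$
*This limit equals $\mathbf P_d$ if and only if $\lambda=0$.*

**Theorem 2.** *Consider any sequence of $1/m$-accurate samplers, with $m\to\infty$, $1\le w=o(n)$ and $\frac12z^2\Psi(z)\log(n/w)\to\lambda\in[0,\infty]$. For every $d$, the laws of $(R^n,Y^n)$ are tight, and every limit point $\mathbf P'$ satisfies*
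$$\sup_{\mathcal A}|\mathbf P'(\mathcal A)-\mathbf P_d(\mathcal A)|\le1-e^{-K\lambda}.$$
*The clipped sampler attains equality.*

**Remark 1.** Exact TS is $1/m$-accurate for every $m$, so its limit is $\mathbf P_d$ for every $1\le w=o(n)$. For $\sigma=1$ and Kolmogorov error $\varepsilon=1/m$, invariance is guaranteed exactly when $\varepsilon\log(1/\varepsilon)\log(n/w)\to0$. In particular, a warm start of $n^{0.99}$ plays per arm requires the same order of accuracy as a warm start of one play.

*Proof of Theorems 1 and 2.* We use Lemmas 1–4 of Section 4. Until the last step, $d=0$.

*Step 1: the surviving arms.* Let $n_0=\lfloor n/\min(m,\sqrt{n/w})\rfloor$. Then $w\le n_0=o(n)$. Since $h\log m\to0$, we also have $h\log(n_0/w)\to\lambda$.

Let $\mathcal S_n$ consist of the arms with $D_k^+>n_0$, together with the first arm maximizing $D_k^+$. This set is determined by the first $n_0$ rewards and perturbations of each arm. Lemma 2 gives $\mathcal S_n\Rightarrow\mathcal S_\lambda$. It also shows that, whp, the intervals $[D_k^+,D_k^-]$ are disjoint and none contains $n_0$. By Lemma 4, for the samplers of Theorem 1,
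$$\text{whp, every }k\notin\mathcal S_n\text{ is played at most }n_0\text{ times.} \tag{6}$$

Suppose that $\lambda<\infty$. Then $n\le n_*$ eventually, with $n_*$ as in Lemma 1. By Lemma 2, whp every arm with $D_j^+>n_0$ has $D_j^+>n$.

Fix $t\in(0,1]$ and apply Lemma 3 with $T=\lfloor nt\rfloor$. On the events $\mathcal T_l(T)$ of (9), all $T-Kw$ rounds between the warm start and round $T$ are regular. Markov's inequality gives, for $\alpha\ge1$ and $\eta<1/4$,
$$\limsup_n\mathbb P\big(D_j^+>n_0,\ R_j^n(t)<\eta t\big)\le Ce^{-\alpha/4}+C_\alpha\sqrt\eta. \tag{7}$$
The bound does not depend on $t$. It holds for all the samplers considered.

*Step 2: limit points.* Each $R_k^n$ is 1-Lipschitz up to an error $1/n$, and $Y_k^n=n^{-1/2}\beta_{k,0}(nR_k^n)$. Hence $(\mathcal S_n,R^n,Y^n)$ is tight, with continuous limit points. Let $(\mathcal S,R,Y)$ be one of them.

Place all ensemble perturbations, and the first $n_0$ rewards of every arm, in the initial $\sigma$-field. Let $\tilde Y^n$ be $Y^n$ with those rewards removed. Then $\sup_t|Y^n-\tilde Y^n|\to0$ in probability. Moreover, $\tilde Y_k^n$ and
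$$\tilde Y_k^n\tilde Y_l^n-1_{\{k=l\}}(R_k^n-n_0/n)^+$$
are martingales, and $\tilde Y^n$ has bounded fourth moments. Therefore, conditionally on $\mathcal S$, the process $Y$ is a continuous martingale with $\langle Y_k,Y_l\rangle=1_{\{k=l\}}R_k$.

*Step 3: identification.* In Theorem 1, if $S$ is a singleton, then (6) and Step 2 show that the conditional law given $\mathcal S=S$ is $\mathbf P_0^S$. This settles the case $\lambda=\infty$.

Now let $\lambda<\infty$ and $|S|\ge2$. In Theorem 2, consider only $S=[K]$. By Doob's inequality, $R_k^n$ is uniformly within $o_{\mathbb P}(1)$ of its rescaled sum of conditional play probabilities. By (G4) of Lemma 1, uniformly in $t$,
$$R_k^n(t)=\int_0^tp_k^{[K]}(R^n,Y^n)\,ds+o_{\mathbb P}(1).$$
Here the integrand may be set to zero during the warm start.

On $\{\mathcal S_n=S\}$, statement (6) makes these integrals negligible for $k\notin S$. For $k\in S$ we have
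$$0\le p_k^S-p_k^{[K]}\le\sum_{l\notin S}p_l^{[K]}.$$
So on this event, for $k\in S$,
$$R_k^n(t)=\int_0^tp_k^S(R^n,Y^n)\,ds+o_{\mathbb P}(1). \tag{8}$$

By (7), on $\{\mathcal S=S\}$ the limit has $R_k(t)>0$ for $t>0$ and $k\in S$, and $t/R_k(t)$ is tight. Thus $p^S$ is continuous along the limit path at positive times. Skorohod's representation and bounded convergence let us pass to the limit in (8).

Given $\mathcal S=S$, the limit is therefore a balanced solution of (1). Applied to exact TS with $|S|$ arms, this proves the existence part of Proposition 1. By uniqueness, the conditional law is $\mathbf P_0^S$.

This proves Theorem 1 for $d=0$. Since $\mathbb P(\mathcal S_\lambda=[K])=e^{-K\lambda}$, it also gives $\mathbf P'\ge e^{-K\lambda}\mathbf P_0$ in Theorem 2. This inequality is trivial when $\lambda=\infty$.

*Step 4: general $d$.* The likelihood ratio of the $n$-round experiment under $d$, relative to $d=0$, is exactly (2) evaluated at $(R^n,Y^n)$. Its second moment is at most $\exp(\max_kd_k^2)$. By uniform integrability, limit laws under $d$ are $\Lambda_d$ times the limit laws under $0$.

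Theorem 1 follows, as does $\mathbf P'\ge e^{-K\lambda}\mathbf P_d$, which implies the bound in Theorem 2. The laws $\mathbf P_d^S$ are mutually singular, because $S=\{k:R_k(1)>0\}$ under $\mathbf P_d^S$. This gives the final assertion of each theorem. □

## 4. Survival and Abandonment of Arms

In this section $d=0$, the algorithm runs forever, and $m\to\infty$. Let $\pi_k$ be the probability of playing arm $k$ in a round, given the past and the environment. Let $q_k$ be the corresponding probability for exact TS with the same counts and sample means.

**Lemma 1.** *Put $u_*=h^{-2}$ and $n_*=we^{u_*}$. There are constants $C_0\ge1$ and $\rho\in(0,1/10)$ such that whp the following hold for all $k$ and $i$.*

- (G1) *$|U_{k,i}(u)|\le C_0b\,e^{(u-u_*)^+/2}$ for all $u\ge0$.*
- (G2) *For $u,v\in[0,u_*]$, $|U_{k,i}(u)-U_{k,i}(v)|$ is at most $m^{-1/3}$ if $|u-v|\le1/m$, and at most $z/4$ if $|u-v|\le\rho$.*
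- (G3) *$V_k\ge3z/4$ on $[0,u_*]$.*
- (G4) *Whatever the sample means, $|\pi_k-q_k|\le m^{-1/4}$ whenever all counts are at most $n_*$.*

*Proof of Lemma 1.* For an OU process and $\delta\le1$,
$$\mathbb P\Big(\max_{[0,1]}|U|>x\Big)\le Ce^{-x^2/4},\qquad \mathbb P\Big(\max_{[0,\delta]}|U-U(0)|>x\Big)\le Ce^{-cx^2/\delta}.$$
By (5), $u_*\le m^C$. Union bounds give (G1) and (G2) when $C_0$ is large and $\rho$ is small.

For ensembles, at each point of a grid of mesh $1/m$,
$$\mathbb P\big(\max_iU_{k,i}<0.8b\big)\le e^{-m\Psi(0.8b)}=\exp(-m^{0.36+o(1)}).$$
Together with (G2), this gives (G3).

For a $1/m$-accurate sampler, replace the $\xi_l$ by normals one at a time. The event that arm $k$ is played is monotone in each $\xi_l$. Hence $|\pi_k-q_k|\le K/m$.

For ensembles, put $u_l=\log(N_l/w)$. Then $\pi_k$ is the fraction of the $m$ vectors $(U_{1,i}(u_1),\dots,U_{K,i}(u_K))$ lying in a certain intersection of $K-1$ half-spaces, and $q_k$ is the standard Gaussian measure of that set. Such sets form a Vapnik–Chervonenkis class. At fixed $(u_l)$, the VC inequality shows that the largest discrepancy over the class exceeds $m^{-1/3}$ with probability at most $m^Ce^{-cm^{1/3}}$.

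Take a union bound over the at most $m^C$ grid points in $[0,u_*]^K$. By (G2), moving off the grid displaces each vector by at most $\sqrt K\,m^{-1/3}$. Translating the faces by this amount changes the Gaussian measure by at most $Cm^{-1/3}$. This proves (G4). □

We write $\mathcal G$ for the event in Lemma 1.

**Lemma 2.** *The variables $h\log(D_k^+/w)$, $k\in[K]$, converge jointly to iid standard exponentials, and $h\log(D_k^-/D_k^+)\to0$ in probability.*

*Proof of Lemma 2.* Let $\tau_x$ be the first $u\ge0$ at which $U_{k,0}(u)+V_k(u)\le x\gamma$. By Proposition 2, applied to $-U_{k,0}$, $h\tau_x$ converges to a standard exponential for each fixed $x$. Since $\tau_1\le\tau_{-2}$, it follows that $h(\tau_{-2}-\tau_1)\to0$ in probability.

Whp, $\log m\le\tau_{-2}\le u_*-1$. In that case the integer $N=\lceil we^{\tau_{-2}}\rceil$ has $\log(N/w)$ within $1/m$ of $\tau_{-2}$. Then (G2) gives $A_k(N)\le-\gamma$. So whp
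$$\tau_1\le\log(D_k^+/w)\le\log(D_k^-/w)\le\tau_{-2}+1.$$
Finally, the environments of different arms are independent. □

For $\alpha\ge1$, put $a(v)=(\alpha+8\log(2+|v|))^{1/2}$. For an integer $T$, define
$$\mathcal T_l(T)=\big\{|Z_l(N)|\le a(\log(T/N))\text{ for all }N\ge w\big\}. \tag{9}$$
Summing the first tail bound in the proof of Lemma 1 over unit intervals shows that $\mathbb P(\mathcal T_l(T)^c)\le Ce^{-\alpha/4}$, uniformly in $T$.

The next lemma shows that an arm with $A_j>\gamma$ cannot stay far behind.

**Lemma 3.** *Consider ensemble sampling or any $1/m$-accurate sampler. Fix an environment in $\mathcal G$, an integer $T\le n_*$, and an arm $j$ for which $D_j^+>T$ and $\mathcal T_j(T)$ holds. Call a round after the warm start regular if all counts are at most $T$ and*
$$Z_l(N_l)\le a(\log(T/N_l))\quad\text{for all }l\ne j.$$
*For $\eta<1/2$, the expected number of regular rounds with $N_j<\eta T$ is at most $(C_\alpha\sqrt\eta+o(1))T$. The $o(1)$ term is uniform in $T$ and the environment.*

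*Proof of Lemma 3.* We use the following observation. Suppose each round of some type produces a success with conditional probability at least $p$, and at most $s$ successes can ever occur. Then the expected number of rounds of that type is at most $s/p$.

Let $Q<\eta T$ be a power of two, and put $v=\log(T/Q)$. Consider the regular rounds with $Q\le N_j<2Q$. Set $c_1=\sigma^2/(40K)$.

*Case 1: $v\le m^{c_1}$.* A success is a play of an arm whose count is below $2Q$. There are at most $2KQ$ successes. One occurs if $\theta_j>0$ and $\theta_l<0$ for all $l$ with $N_l\ge2Q$. Since $\Psi(x)\ge ce^{-x^2}$, under exact TS this has probability at least
$$\Psi(a(v)/\sigma)^K\ge c_\alpha(2+v)^{-8K/\sigma^2}.$$
The right side is at least a constant multiple of $m^{-1/5}$. By (G4), the actual success probability is at least half of it for large $m$. So the expected number of these rounds is at most $C_\alpha Q(2+v)^{8K/\sigma^2}$. The sum over $Q<\eta T$ is at most $C_\alpha\sqrt\eta\,T$.

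*Case 2: $v>m^{c_1}$.* A success is now a play of an arm whose count is below $mQ$. There are at most $KmQ$ successes. Recall that $A_j(N_j)>\gamma$.

In ensemble sampling, the member attaining $V_j$ is selected with probability $1/m$. It has $\theta_j>\gamma/\sqrt{2Q}$. By (G1), it has $\theta_l\le Cb/\sqrt{mQ}$ whenever $N_l\ge mQ$. For large $m$, selecting it produces a success.

For a $1/m$-accurate sampler,
$$\mathbb P\Big(\xi_j>b-\frac\gamma{2\sigma}\Big)\ge\Psi\Big(b-\frac\gamma{2\sigma}\Big)-\Psi(b)\ge\frac{\gamma\varphi(b)}{2\sigma}\ge\frac1{2\sigma bm}.$$
On this event, $\theta_j>\gamma/(2\sqrt{2Q})$. Independently, with probability at least $2^{-K}$, every other arm has $\xi_l\le1$. Then $\theta_l\le Cb/\sqrt{mQ}$ whenever $N_l\ge mQ$, and again a success occurs.

For both kinds of sampler, the success probability is at least $m^{-2}$. The expected number of these rounds is thus at most $Km^3Q$. The sum over the $Q$ of Case 2 is at most $2Km^3e^{-m^{c_1}}T=o(T)$. □

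The converse requires more than (3). Arm $k$ is shut out only if a competitor's draws have already concentrated by the time $A_k$ turns negative. We show that the approach to the boundary forces this to happen.

**Lemma 4.** *Consider ensemble sampling or the clipped sampler, and let $j\ne k$. Then*
$$\mathbb P\big(D_j^+>D_k^-\text{ and arm }k\text{ is played more than }D_k^-\text{ times}\big)\to0.$$

*Proof of Lemma 4.* Write $D=D_k^-$. Whp, $\mathcal G$ holds and $mw\le D\le n_*/m$. Since $D$ is independent of the other arms' environments, the events $\mathcal T_l(D)$, $l\ne k$, all hold outside probability $Ce^{-\alpha/4}$. Fix an environment with these properties and with $D_j^+>D$.

By (G3), $Z_k(D)\le-3z/4$. Hence, by (G2),
$$Z_k(N)\le-z/2\qquad\text{for }e^{-\rho}D\le N\le D. \tag{10}$$
If the count of arm $k$ never enters this range, there is nothing to prove. Otherwise we follow the algorithm from the moment it does. Fix $\eta<1/2$.

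*Stage 1: a competitor reaches $\eta D$.* Consider the next $\lfloor\rho D/4\rfloor$ rounds. At their end, $N_k\le(1-\rho/2)D$. Suppose that all other arms still have counts below $\eta D$. Then, by (10), all these rounds are regular for arm $j$ with $T=D$, and they have $N_j<\eta D$. By Lemma 3 and Markov's inequality, this has probability at most $C_\alpha\sqrt\eta+o(1)$. Assume that it does not happen.

*Stage 2: a competitor reaches $b^7D$.* Continue until $N_k=D$ or some other count is at least $b^7D$. This takes at most $Kb^7D+K$ rounds, during which all counts are at most $n_*$. In each of them, some $l\ne k$ has $\eta D\le N_l<b^7D$. For this arm,
$$|Z_l(N_l)|\le a(\log(b^7/\eta))=o(z).$$
Using (10), for large $m$,
$$q_k\le\Psi\left(\frac{Z_l(N_l)/\sqrt{N_l}-Z_k(N_k)/\sqrt{N_k}}{\sigma\sqrt{1/N_l+1/N_k}}\right)\le\Psi\left(\frac{z/(4\sqrt D)}{\sigma\sqrt{3/(\eta D)}}\right)\le\Psi\Big(\frac{b\sqrt\eta}7\Big)\le m^{-\eta/50}.$$
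By (G4), $\pi_k\le2m^{-\eta/50}$. The expected number of plays of arm $k$ in this stage is therefore $o(D)$. So whp the stage ends with $N_k<D$ and with $N_l\ge b^7D$ for some $l\ne k$.

*Stage 3: arm $k$ is shut out.* In every later round, (G1) gives
$$\theta_l\ge-\frac{(1+\sigma)C_0b}{\sqrt{b^7D}}>-\frac\gamma{\sqrt D}.$$
The factor $e^{(u-u_*)^+/2}$ in (G1) is absorbed by $1/\sqrt{N_l}$, so this remains true when $N_l>n_*$. On the other hand, (3) gives $\theta_k\le-\gamma/\sqrt D$ whenever $N_k=D$. Hence arm $k$ is never played at count $D$.

The limit superior of the probability in the lemma is thus at most $Ce^{-\alpha/4}+C_\alpha\sqrt\eta$. Let $\eta\downarrow0$ and then $\alpha\uparrow\infty$. □

## 5. Applications

### 5.1. Ensemble Size

**Corollary 1.** *Consider ensemble sampling with $w=1$ and $m\to\infty$, and put*
$$m_*=(\log n)^{1/\sigma^2}(\log\log n)^{(1+\sigma^2)/(2\sigma^2)}.$$
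*The law of $(R^n,Y^n)$ converges to $\mathbf P_d$ if and only if $m/m_*\to\infty$. If $m/m_*\to0$, one asymptotically uniform arm receives $n-o_{\mathbb P}(n)$ plays. If $\sigma=1$ and $m\sim c\log n\log\log n$, then Theorem 1 holds with $\lambda=2\kappa_1/c$.*

*Proof of Corollary 1.* By (5), $h\log n$ tends to $0$ exactly when $m/m_*\to\infty$, and to $\infty$ exactly when $m/m_*\to0$. Apply Theorem 1 along subsequences. □

### 5.2. Regret

Put $\Delta_k=\max_ld_l-d_k$. The regret satisfies $\mathrm{Reg}_n/\sqrt n=\sum_k\Delta_kR_k^n(1)$. This is bounded, so under Theorem 1 it converges both in law and in expectation.

**Corollary 2.** *In the setting of Theorem 1, suppose that arm 1 is the unique best arm, and put $f=1-e^{-\lambda}$. Then*
$$\lim_n\frac{\mathbb E\,\mathrm{Reg}_n}{\sqrt n}\ge\Big(f-\frac{f^K}K\Big)\min_{k\ne1}\Delta_k.$$
*If $\lambda=\infty$, then $\mathrm{Reg}_n/\sqrt n\Rightarrow\Delta_J$, where $J$ is uniform on $[K]$.*

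*Proof of Corollary 2.* We have $\mathbb P(1\notin\mathcal S_\lambda)=f-f^K/K$, and $\mathcal S_\infty$ is a uniformly random singleton. □

Thus any positive $\lambda$ makes the limiting expected regret grow linearly in the rescaled gaps.

**Remark 2.** Take $\sigma=w=1$ and $m=\lceil C\log n\rceil$, for any constant $C>0$. Then $n\le n_*$ eventually, and (G4) concerns only the perturbations. So for every $d$, whp the action probabilities of ensemble sampling are within $m^{-1/4}$ of those of exact TS, at the same history, in every round. Yet $\lambda=\infty$. Uniformly accurate action probabilities therefore do not ensure the correct diffusion limit.

### 5.3. The Laggard Problem

Take $m+1$ independent Brownian particles, and tag one that is not initially in the lead. The probability that it has never led by time $t$ decays as $t^{-\vartheta_m}$. Treating the leader's position as deterministic, ben-Avraham et al. (2003) predicted $\vartheta_m\sim(\log m)/m$. The leader's fluctuations in fact change the constant.

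**Corollary 3.** *As $m\to\infty$, $\vartheta_m\sim2\kappa_1(\log m)/m$, and $2\kappa_1>1$.*

*Proof of Corollary 3.* The exponent $\vartheta_m$ is half the degree of the positive homogeneous harmonic function vanishing on the boundary of the cone $\{x_0<\max_{i\ge1}x_i\}$ (Bañuelos and Smits 1997). That function is the Dirichlet ground state in the cone of $-\frac12\Delta+\frac12x\cdot\nabla$, with eigenvalue $\vartheta_m$.

By the min–max principle, the next eigenvalue is at least $1/2$, its value on the whole space. Let $\tau_0$ be as in Proposition 2, with $\sigma=1$. The spectral expansion gives a number $c_m\le1$ such that
$$c_me^{-\vartheta_mT}\le\mathbb P(\tau_0>T)\le c_me^{-\vartheta_mT}+e^{-T/2}\qquad\text{for all }T>0.$$
Taking $T=h^{-1/2}$ shows that $c_m\to1$. Taking $T=1/h$ then shows that $\vartheta_m/h\to1$. Now use (5) and Proposition 2. □

## Appendix A: First Passage to the Ensemble Maximum

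Let $U,U_1,\dots,U_m$ be independent OU processes. Let $V=\sigma\max_iU_i$ in the ensemble case, and $V\equiv z$ otherwise.

**Proposition 2.** *The limit $\kappa$ in (4) exists and is finite. It equals $1/2$ when $V\equiv z$, and exceeds $\Gamma(1+\sigma^2)/2$ in the ensemble case. For fixed $x\in\mathbb R$, let*
$$\tau_x=\inf\{u\ge0:U(u)\ge V(u)-x\gamma\}.$$
*Then $h\tau_x$ converges in law to a standard exponential as $m\to\infty$.*

*Proof of Proposition 2.* Put
$$X(s)=z\big(U(s/z^2)-z\big),\qquad F_m(s)=z\big(V(s/z^2)-z-x\gamma\big).$$
These are independent stationary processes. Let $\mathcal E_j$ be the event that $X\ge F_m$ somewhere on $[j,j+1]$. We have
$$X(s)=e^{-s/2z^2}X(0)-z^2(1-e^{-s/2z^2})+\Xi(s), \tag{11}$$
where $\Xi(s)=e^{-s/2z^2}B\big(z^2(e^{s/z^2}-1)\big)$ and $B$ is a Brownian motion independent of $X(0)$. Mills' ratio gives, for large $z$,
$$\frac{\mathbb P(X(0)\ge y)}{\Psi(z)}\le2e^{-y}\ \text{ for all }y,\qquad \frac{\mathbb P(X(0)\ge y)}{\Psi(z)}\to e^{-y}\ \text{ locally uniformly.} \tag{12}$$

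*Step 1: the boundary.* The theorem of Brown and Resnick (1977) states that
$$b\big(\max_iU_i(\cdot/b^2)-b\big)\Rightarrow M\quad\text{in }C[0,L];$$
see also Kabluchko et al. (2009). Since $z\gamma\to0$, it follows that $F_m\Rightarrow F$ in both cases.

We claim that every exponential moment of $\max_{[0,L]}F_m^-$ is bounded as $m\to\infty$, where $F_m^-$ denotes the negative part. Only the ensemble case needs proof. Bound $\max_iU_i$ below by the member that is largest at time zero, and apply (11) to that member with $b$ in place of $z$. Its process $\Xi$ has uniformly Gaussian tails on compact intervals. So it suffices to treat $b(b-\max_iU_i(0))^+$.

For $0\le y\le b^2$, we have $\Psi(b-y/b)\ge e^{y/2}/m$. Hence this variable exceeds $y$ with probability at most $\exp(-e^{y/2})$. For $t\ge0$, it exceeds $b^2+bt$ with probability at most $2^{-m}e^{-mt^2/2}$. Since $b^2=O(\log m)$, the claim follows.

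*Step 2: a bounded interval.* Fix an integer $L\ge1$. By (11), the event $\bigcup_{j<L}\mathcal E_j$ equals $\{X(0)\ge y_m\}$, where
$$y_m=\min_{s\le L}e^{s/2z^2}\big(F_m(s)+z^2(1-e^{-s/2z^2})-\Xi(s)\big).$$
The variable $y_m$ is independent of $X(0)$, and it converges in law to $\min_{s\le L}(F(s)+s/2-B(s))$. For large $m$, it is at least $-2(\max_{[0,L]}F_m^-+\max_{[0,L]}|\Xi|)$. Step 1 and (12) therefore give
$$\mathbb P\Big(\bigcup_{j<L}\mathcal E_j\Big)\Big/\Psi(z)\to H(L)<\infty. \tag{13}$$
Consequently, $\mathbb P(\mathcal E_L\setminus\bigcup_{j<L}\mathcal E_j)/\Psi(z)\to H(L+1)-H(L)$. By stationarity, these nonnegative increments are nonincreasing in $L$. Their limit is $\kappa=\lim H(L)/L$.

*Step 3: two distant intervals.* Let $j\ge1$ and $r=\min(j,z^2)$. Let $\Theta$ be the maximum of $F_m^-$ on $[0,1]\cup[j,j+1]$, and let $\Xi_j^*=\max_{[j,j+1]}|\Xi|$. By (11),
$$X(0)\ge-2(\Theta+\Xi_0^*)\ \text{ on }\mathcal E_0,\qquad X(0)^++\Theta+\Xi_j^*\ge r/3\ \text{ on }\mathcal E_j.$$
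The reflection principle shows that $\Xi_j^*$ has Gaussian tails with variance at most $z^2(e^{1/z^2}-e^{-j/z^2})\le3r$. Split according to whether $X(0)\ge r/9$. Using (12), Step 1 and Cauchy–Schwarz,
$$\mathbb P(\mathcal E_0\cap\mathcal E_j)\le2\Psi(z)\Big(e^{-r/9}+\mathbb E\big[e^{2(\Theta+\Xi_0^*)};\ \Theta+\Xi_j^*\ge2r/9\big]\Big)\le C\Psi(z)e^{-cr}. \tag{14}$$

*Step 4: a long block.* Let $J\to\infty$ with $J\le z^7$. Write
$$\mathbb P\Big(\bigcup_{j<J}\mathcal E_j\Big)=\sum_{j<J}\mathbb P\Big(\mathcal E_j\setminus\bigcup_{i<j}\mathcal E_i\Big).$$
By (14) and stationarity, each term with $j\ge L$ differs from $\mathbb P(\mathcal E_L\setminus\bigcup_{i<L}\mathcal E_i)$ by at most $C\Psi(z)(e^{-cL}+Je^{-cz^2})$. The first $L$ terms are each $O(\Psi(z))$. Letting $m\to\infty$ and then $L\to\infty$ gives
$$\mathbb P\Big(\bigcup_{j<J}\mathcal E_j\Big)=(\kappa+o(1))J\Psi(z). \tag{15}$$

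*Step 5: bounds on $\kappa$.* Put $W(s)=B(s)-s/2$, and let $s_L$ maximize $W$ on $[0,L]$. The law of the maximum of Brownian motion with drift gives $\mathbb Ee^{W(s_L)}\sim L/2$. Thus $\kappa=1/2$ when $F\equiv0$.

In the ensemble case, $e^{-M(0)}$ is standard exponential, so $\mathbb Ee^{-F(0)}=\Gamma(1+\sigma^2)$. Let $\mathcal B$ be the event $\{W(s_L+1)\ge W(s_L)-y\}$. Evaluate the maximum defining $H(L+1)$ only at $s_L$ and $s_L+1$. Independence and the stationarity of $F$ give
$$H(L+1)\ge\Gamma(1+\sigma^2)\,\mathbb Ee^{W(s_L)}+\mathbb E\big[e^{W(s_L)};\mathcal B\big]\;\mathbb E\big(e^{-y-F(1)}-e^{-F(0)}\big)^+.$$
Sum over the unit interval containing $s_L$, using $\mathbb Ee^{W(j)}=1$. For $y$ large, this gives
$$\mathbb E\big[e^{W(s_L)};\mathcal B^c\big]\le L\,\mathbb E\Big[\max_{[0,1]}e^W;\ \operatorname{osc}_{[0,2]}W>y\Big]\le L/4.$$
It remains to see that $F(0)-F(1)$ is unbounded above. Following the particle that leads at time zero shows that $F(1)-F(0)$ is unbounded above. The two differences have the same law, because OU processes are reversible. Hence $\kappa>\Gamma(1+\sigma^2)/2$.

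*Step 6: independent blocks.* Divide the $s$-axis into blocks of length $\lceil z^6\rceil$, separated by gaps of length $\lceil z^5\rceil$. By (15), a block contains a crossing with probability $(1+o(1))hz^4$, and a gap contains one with probability $O(hz^3)$. For fixed $y>0$, the original time interval $[0,y/h]$ contains $\nu\sim y/(hz^4)$ blocks, and $\nu\le m^C$.

The vector of OU processes is stationary and Markov. By Pinsker's inequality, the joint law of its values at two times a distance $g\ge z^3$ apart is within $C\sqrt m\,e^{-g/2}$ of the product law in total variation. Therefore
$$\mathbb P(\tau_x>y/h)=\big(1-(1+o(1))hz^4\big)^\nu+O(\nu hz^3)+O\big(\nu\sqrt m\,e^{-z^3/2}\big)+o(1)\to e^{-y}.\qquad\square$$

## Appendix B: Uniqueness of the Balanced Solution

*Proof of uniqueness in Proposition 1.* The case $|S|=1$ is immediate. Otherwise, discard the arms outside $S$ and write $p=p^S$. Since $p(tr,\sqrt t\,y)=p(r,y)$, the process
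$$(r(u),y(u))=\big(e^{-u}R(e^u),\,e^{-u/2}Y(e^u)\big),\qquad u\le0,$$
solves
$$dr=(p-r)\,du,\qquad dy_k=-\tfrac12y_k\,du+\sqrt{p_k}\,dB_k. \tag{16}$$
Its state space $\mathcal X$ is the product of the open simplex and $\mathbb R^S$. The coefficients are smooth, and $r_k(u+v)\ge e^{-v}r_k(u)$. So (16) is well posed and non-explosive. Let $P_v$ be its transition function.

*Density.* The noise fields span the $y$-directions. The bracket of the $k$th noise field with the drift has $r$-component $\sqrt{p_k}\,\partial p/\partial y_k$. The matrix $(\partial p_l/\partial y_k)$ has zero column sums and strictly negative off-diagonal entries. If a vector $(c_l)$ annihilates its columns, then
$$\sum_{l\ne k}(c_l-c_k)\,\partial p_l/\partial y_k=0\quad\text{for every }k.$$
Choosing $k$ to maximize $c_k$ shows that $(c_l)$ is constant. So the columns span the tangent space of the simplex, and the parabolic Hörmander condition holds everywhere. Under that condition, $P_v(x,\cdot)$ has a density that is jointly continuous in its two space variables (Ichihara and Kunita 1974).

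*Accessibility.* Let $x_*$ be the point with uniform $r$ and $y=0$, and let $v_0=1+\log|S|$. From any starting point, the numbers $1/|S|-e^{-v_0}r_k(0)$ are positive and sum to $1-e^{-v_0}$. Partition $[0,v_0]$ into intervals $I_k$ on which $\int_{I_k}e^{u-v_0}du$ equals these numbers.

Choose a smooth path $y$ from the given starting value to $0$. On almost all of $I_k$, let $y_k$ be very large and the other coordinates zero. Then $p$ is close to the $k$th unit vector there, and $r(v_0)$ can be made arbitrarily close to uniform.

Every smooth $y$-path is realized by a control, because each $p_k$ is positive. By the support theorem (Stroock and Varadhan 1972), every neighborhood of a controlled path has positive probability. We apply it after localizing around the path. Thus $P_{v_0}(x,O)>0$ for every $x$ and every neighborhood $O$ of $x_*$.

*Minorization.* By continuity, the density of $P_1$ is bounded below on some product $O\times O'$ of nonempty open sets, with $x_*\in O$. The function $P_{v_0}(\cdot,O)$ is positive and lower semicontinuous. So for every compact $\mathcal K\subset\mathcal X$, the measures $P_{v_0+1}(x,\cdot)$, $x\in\mathcal K$, have a common component of some mass $c_{\mathcal K}>0$.

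*Conclusion.* Let $\mu_u$ and $\mu'_u$ be the marginals of two balanced solutions. Both families are tight in $\mathcal X$, by balance and because $\mathbb E|Y(t)|^2=t$. Their total variation distance $\delta(u)$ is nonincreasing in $u$. Suppose that $\delta_*=\lim_{u\to-\infty}\delta(u)$ is positive.

Choose a compact $\mathcal K$ whose complement has mass at most $\delta_*/4$ under all these marginals. For very negative $u$, the positive and negative parts of $\mu_u-\mu'_u$ each give $\mathcal K$ mass at least $\delta_*/4$. Hence
$$\delta(u+v_0+1)\le\delta(u)-c_{\mathcal K}\delta_*/4.$$
Letting $u\to-\infty$ gives a contradiction. So the marginals agree, and the Markov property gives equality of the path laws. □

## References

Bañuelos R, Smits R (1997) Brownian motion in cones. *Probability Theory and Related Fields* 108:299–319.

ben-Avraham D, Johnson B, Monaco C, Krapivsky P, Redner S (2003) Ordering of random walks: the leader and the laggard. *Journal of Physics A* 36:1789–1799.

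Brown B, Resnick S (1977) Extreme values of independent stochastic processes. *Journal of Applied Probability* 14:732–739.

Darling D, Erdős P (1956) A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal* 23:143–155.

Eckles D, Kaptein M (2014) Thompson sampling with the online bootstrap. arXiv:1410.4009.

Fan L, Glynn P (2023) Diffusion approximations for Thompson sampling. arXiv:2105.09232. Numbering refers to the manuscript of August 31, 2023.

Han Q (2026) Thompson sampling: precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.

Hwang T, Oh M (2026) Linear ensemble sampling with smaller ensembles. arXiv:2609.13954.

Ichihara K, Kunita H (1974) A classification of the second order degenerate elliptic operators and its probabilistic characterization. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 30:235–254.

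Janz D, Akhavan A, Szepesvári C (2026) Sharp analysis of linear ensemble sampling. arXiv:2602.08026.

Janz D, Litvak A, Szepesvári C (2024) Ensemble sampling for linear bandits: small ensembles suffice. *Advances in Neural Information Processing Systems*.

Kabluchko Z, Schlather M, de Haan L (2009) Stationary max-stable fields associated to negative definite functions. *The Annals of Probability* 37:2042–2065.

Kuang X, Wager S (2024) Weak signal asymptotics for sequentially randomized experiments. *Management Science* 70(10).

Kveton B, Szepesvári C, Vaswani S, Wen Z, Ghavamzadeh M, Lattimore T (2019) Garbage in, reward out: bootstrapping exploration in multi-armed bandits. *International Conference on Machine Learning*.

Lee H, Oh M (2024) Improved regret of linear ensemble sampling. *Advances in Neural Information Processing Systems*.

Lu X, Van Roy B (2017) Ensemble sampling. *Advances in Neural Information Processing Systems*.

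Phan M, Abbasi-Yadkori Y, Domke J (2019) Thompson sampling and approximate inference. *Advances in Neural Information Processing Systems*.

Pickands J (1969) Upcrossing probabilities for stationary Gaussian processes. *Transactions of the American Mathematical Society* 145:51–73.

Qin C, Wen Z, Lu X, Van Roy B (2022) An analysis of ensemble sampling. *Advances in Neural Information Processing Systems*.

Stroock D, Varadhan S (1972) On the support of diffusion processes with applications to the strong maximum principle. *Proceedings of the Sixth Berkeley Symposium* 3:333–359.
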